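# Rate-Optimal Sequential Ranking and Selection with Many Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In contextual ranking and selection (CR&S), one simulation budget is used to find the best design under each of $m$ contexts. The known rate-optimal rule is optimal among allocations fixed in advance, and it depends on the unknown output distributions. We ask what rate a sequential procedure can achieve, and answer exactly when the contexts are many and come from a common population. With budget $n$, the smallest probability of false selection that can be guaranteed on typical instances is $\exp\{-(1+o(1))\,n/(m\bar T)\}$, where $\bar T$ is the population average of a *fixed-confidence* sample complexity. No procedure does better, even if it knows the population. A distribution-free algorithm attains this rate, including for heavy-tailed outputs. Away from ties, three sampling stages suffice and two generally do not. For fully supported exponential families, the optimal allocation is the static rule with every Kullback–Leibler divergence reversed. The optimal rate can lie above or below the static rate by an arbitrarily large factor.

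**Keywords:** simulation optimization, contextual ranking and selection, fixed budget, large deviations, empirical Bayes.

## 1 Introduction

Ranking and selection (R&S) divides a simulation budget among several designs in order to find the best one. In personalized decision making, the best design depends on a context, such as a patient's characteristics, and a selection is needed for every context.

Du, Gao and Chen (2022) formulated this problem with a fixed budget. They showed that three measures of false selection share one rate function, and found the allocation that maximizes it. For normal outputs, they gave an algorithm whose sampling proportions converge to that allocation.

Their rate belongs to a *static oracle*, which knows the output distributions and fixes its allocation before sampling. A real procedure must learn the distributions, but it can also react to misleading data. With one context, these two effects are hard to compare, and in general no procedure is best on all instances.

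CR&S has a further parameter, the number of contexts, and it is often large. The cancer prevention example of Du et al. (2022) has 90 contexts and 3 designs. We therefore ask: *when many contexts share the budget, what is the best rate of any sequential procedure, and is the static rule the right allocation?*

We make three contributions.

First, we determine the best rate, including its constant. It is governed by the sample complexity of the fixed-confidence problem, although the budget is never exceeded. The reason is that a few troublesome contexts can draw on a reserve that is small relative to the total budget but very large relative to their own shares.

Second, we identify the allocation that every rate-optimal procedure must use. It agrees with the static rule for fully supported normal populations with fixed variances. It differs in the other cases treated by Du et al. (2022): unknown variances, exponential outputs and Bernoulli outputs.

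Third, we give an algorithm that attains the best rate without being told the family of the output distributions. It learns from the other contexts which alternatives each context must exclude. We also determine how many sampling stages are needed.

## 2 Related Literature

Two streams of work are relevant. The first concerns a fixed budget. The static oracle is due to Glynn and Juneja (2004). Convergence to its proportions does not deliver its rate (Glynn and Juneja 2011, Wu and Zhou 2018). For normal outputs with unrestricted unknown variances, such convergence even forces a consistent procedure to have rate zero (Li and Wan 2026).

For one context, Degenne (2023) and Goldberger (2026) showed that the static rate cannot in general be matched on all instances. Komiyama et al. (2022) studied minimax rates. Balagopalan et al. (2026) converted fixed-confidence procedures into fixed-budget ones at the cost of logarithmic factors.

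For several contexts, the procedure of Gabillon et al. (2011) needs the complexity of the instance as an input. The parameter-free guarantee of Bubeck et al. (2013) loses a factor of order $\log(mk)$ with $k$ designs. For the related thresholding problem, Ouhamma et al. (2021) came within a factor of four of the static rate. None of these results identifies the optimal sequential rate of CR&S.

The second stream concerns fixed confidence. The quantity $T$ below is that of Chernoff (1959), Garivier and Kaufmann (2016) and, with several correct answers, Degenne and Koolen (2019). The same divergences govern *posterior* probabilities of false selection (Russo 2020; Shi et al. 2023 for contexts). Kaufmann et al. (2016) compared them with the static ones for two designs. We show that they govern the frequentist error under a hard budget once the contexts are many.

Several of our tools have precedents. Learning from parallel decision problems is the idea of Robbins (1951), and designing from a pilot sample is that of Kiefer and Sacks (1963). A confirmation phase followed by a rare continuation appears in Yamamoto and Itoh (1979) and Lalitha and Javidi (2016). Malloy and Nowak (2014) share a budget among many sequential tests in sparse recovery. Our last stage uses the familiar median-of-means device, and our upper bound on the rate uses a change of measure.

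Section 3 gives the model. Section 4 bounds the rate, and Section 5 derives the allocation rule. Section 6 presents the algorithm, Section 7 compares its rate with the static one, and Section 8 concludes. Proofs are in the appendices.

## 3 Preliminaries

There are $k\ge2$ designs. A *profile* $\nu=(\nu_1,\dots,\nu_k)$ lists their output distributions under one context. Profiles carry the topology of weak convergence. Let $y_i(\nu)$ be the mean of $\nu_i$; smaller means are better. For a given tolerance $\delta\ge0$, put

$$g_a(\nu)=\delta+\min_{i\ne a}y_i(\nu)-y_a(\nu),\qquad \Delta(\nu)=\max_a g_a(\nu).$$

Design $a$ is *correct* if $g_a(\nu)\ge0$. The case $\delta=0$ is the problem of Du et al. (2022), and $\delta>0$ is good selection. Note that $\Delta$ equals $\delta$ plus the gap between the two smallest means.

An *instance* $\theta=(\theta_1,\dots,\theta_m)$ gives the profile of each context. We draw the $\theta_j$ independently from a population $P$ with support $S$. Given $\theta$, all simulation outputs are independent. A *procedure* takes at most $n$ replications, sequentially and possibly with randomization, and then selects a design for each context. Write $b=n/m$.

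Let $e_j(\theta)$ be the probability, given $\theta$, of an incorrect selection under context $j$. Let $p_j>0$ be the weight of that context, with $\sum_jp_j=1$. The three measures of Du et al. (2022) are

$$\mathrm{PFS_E}=\sum_jp_je_j,\qquad \mathrm{PFS_M}=\max_je_j,\qquad \mathrm{PFS_A}=\mathbb P_\theta(\text{some selection is incorrect}).$$

Limits are taken along any sequence of problems with $k,\delta,P$ fixed and

$$m\to\infty,\qquad b/\log m\to\infty,\qquad \log(1/\min_jp_j)=o(b).\tag{1}$$

Thus $n$ may grow arbitrarily fast relative to $m$. Since

$$(\min_jp_j)\,\mathrm{PFS_M}\le\mathrm{PFS_E}\le\mathrm{PFS_M}\le\mathrm{PFS_A}\le m\,\mathrm{PFS_M},$$

the measures agree up to factors $e^{o(b)}$, and our results apply to all three.

Let $S_a=\{\lambda\in S:g_a(\lambda)\le0\}$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence.

**ASSUMPTION 1.** $V^2:=\sup_{\nu\in S}\max_i\int x^2\,\nu_i(dx)<\infty$.

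**ASSUMPTION 2.** $\mathbb E_P\,\Delta^{-2}<\infty$.

**ASSUMPTION 3.** For each $i$, $\mathrm{KL}(\nu_i\|\lambda_i)$ is finite and continuous on $S\times S$. For each $a$, $S_a$ is the closure of $\{\lambda\in S:g_a(\lambda)<0\}$.

Assumption 1 makes $S$ compact and the means continuous on $S$. It does not require moment generating functions. Assumption 2 is automatic if $\delta>0$, and otherwise says that near ties are rare.

Assumption 3 is used only to prove limitations on procedures. It holds, for example, when the means of a one-parameter exponential family range independently over a compact interval of length greater than $\delta$ inside its mean range. It also holds for the corresponding Student $t$ location family.

## 4 The Best Attainable Rate

A procedure that ignores the data and guesses makes no errors on some instances. A meaningful rate must therefore be required to hold on most instances.

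**DEFINITION 1.** A procedure *attains the rate* $r$ if, for every $r'<r$,

$$P^m\{\theta:\mathrm{PFS_M}(\theta)\le e^{-r'b}\}\to1 .$$

For $h\in[0,\infty)^k$, write $|h|=\sum_ih_i$ and $D_h(\nu,\lambda)=\sum_ih_i\,\mathrm{KL}(\nu_i\|\lambda_i)$, with $0\cdot\infty=0$. Define

$$T(\nu)=\min_a\ \inf\{|h|:\ D_h(\nu,\lambda)\ge1\ \text{ for all }\lambda\in S_a\},\qquad \bar T=\mathbb E_P\,T.\tag{2}$$

So $T(\nu)$ is the least sampling effort that yields one unit of evidence against every profile in the population that would overturn the selection.

**THEOREM 1.** *Under Assumptions 1 and 3, no procedure attains a rate greater than $1/\bar T$, even if it is designed with knowledge of $P$.*

The reason is that changing the profile of one context leaves a typical instance typical. The other contexts cannot reveal the change, so each context must supply its own evidence. Theorem 3 will show that $1/\bar T$ is attained. We call a procedure that attains it *rate-optimal*.

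## 5 Rate-Optimal Budget Allocation Rule

Let $\mathcal H(\nu)$ be the set of vectors $h$ that attain $T(\nu)$ in (2). Let $N_j=(N_{1j},\dots,N_{kj})$ be the numbers of replications taken under context $j$.

**THEOREM 2.** *Let Assumptions 1 and 3 hold, with $0<\bar T<\infty$. Let $J$ be a uniformly chosen context. Every rate-optimal procedure satisfies*

$$\operatorname{dist}\big(\bar T N_J/b,\ \mathcal H(\theta_J)\big)\to0\quad\text{in probability.}$$

Hence almost every context $j$ must receive about $bT(\theta_j)/\bar T$ replications, divided among the designs as in (2).

**REMARK 1.** Let $\delta=0$. Let $a$ be the best design of $\nu$, and let $I_i$ be the Cramér rate function of $\nu_i$. By homogeneity, the maximum of the rate function in Theorem 1 of Du et al. (2022) is $1/\sum_jT^{\rm st}(\theta_j)$, where $T^{\rm st}(\nu)$ minimizes $|h|$ subject to

$$\inf_z\,[h_aI_a(z)+h_iI_i(z)]\ge1,\qquad i\ne a.\tag{3}$$

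In our normalization, the *static rate* is therefore $1/\mathbb E_PT^{\rm st}$.

Suppose that $S$ consists of all profiles from a one-parameter exponential family with means in a compact interval. Let $d(y,z)$ be the divergence between the members with means $y$ and $z$. Then $I_i(z)=d(z,y_i)$. The nearest $\lambda$ in (2) merges two means and leaves the other designs unchanged, so the constraints of (2) are

$$\inf_z\,[h_a\,d(y_a,z)+h_i\,d(y_i,z)]\ge1,\qquad i\ne a.\tag{4}$$

This is the static program with the arguments of every divergence exchanged.

## 6 Selection Algorithm and its Convergence Rate

The algorithm has a reserve fraction $\varepsilon\le1/4$ and an integer resolution $q$. Put $\eta=q^{-3}$.

In the first two steps, each output is rounded to the nearest point of the grid $\{l/q:\ l\in\mathbb Z,\ |l|\le q^2\}$. A *grid profile* is a profile supported on this grid. Let $\|\xi-\lambda\|$ be the largest, over $i$, of the $L^1$ distances between $\xi_i$ and $\lambda_i$. Let $B(\xi,\rho)$ be the set of grid profiles at distance less than $\rho$ from $\xi$.

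For sets $U$ and $L$ of grid profiles, let $t(U,L)$ be the minimum of $|h|$ over designs $a$ and vectors $h\in[1/q,\infty)^k$ such that

$$D_h(\xi,\lambda)\ge1\quad\text{for all }\xi\in U\text{ and all }\lambda\in L\text{ with }g_a(\lambda)\le q^{-1/2}.\tag{5}$$

If no pair $(a,h)$ is feasible, set $t=\infty$. The feasible sets are closed, and $t$ is nondecreasing in $U$ and $L$.

**Pilot–Confirm–Recheck Algorithm**

1. **Pilot.** Take $\lfloor\varepsilon b/k\rfloor$ replications of every design under every context. Let $\hat\theta_j$ be the empirical grid profile of context $j$, and put $U_j=B(\hat\theta_j,2\eta)$. Let the *library* $\mathcal L$ consist of the grid profiles that lie in $U_j$ for more than $\sqrt m$ indices $j$.

2. **Confirm.** Put $t_j=t(U_j,\mathcal L)$ and
$$\ell=(1-2\varepsilon)\,n\Big/\sum_j\min(t_j,q).$$
For each $j$ with $t_j\le q$, let $(a_j,h_j)$ attain $t_j$, and take $\lfloor\ell h_{ij}\rfloor$ new replications of each design $i$. If their empirical grid profile $\tilde\theta_j$ lies in $U_j$, select $a_j$. Call all contexts still without a selection *open*.

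3. **Recheck.** Put $K=\lceil b/\varepsilon\rceil$. For each open context, run rounds $s=0,1,\dots$ as follows.

   a. Take $K$ new batches, each with $4^s$ replications of every design. Put $\rho_s=2^{-s}/\varepsilon$.

   b. A batch votes for each design $a$ for which $g_a$, evaluated at the batch means, is at least $2\rho_s$.

   c. If some design has more than $K/2$ votes, select it and move to the next context.

   If a round would take the total for Step 3 above $\varepsilon n$, stop and make the remaining selections arbitrarily.

The three steps use at most $\varepsilon n$, $(1-2\varepsilon)n$ and $\varepsilon n$ replications.

A misleading pilot under one context hardly changes the library. The true profile of that context is therefore still among the alternatives in (5). A wrong proposal is then confirmed only if the new data imitate the misleading pilot. The exponent of this event is the divergence *from the pilot to the truth*, which explains the reversal in Remark 1.

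**THEOREM 3.** *Let Assumptions 1 and 2 hold. Then $\bar T<\infty$, and the following statements are true.*

*(a) Let $r<1/\bar T$. For every sufficiently small $\varepsilon$ and then every sufficiently large $q$, the algorithm attains the rate $r$. Consequently, it attains $1/\bar T$ when $\varepsilon\to0$ and $q\to\infty$ along a suitable slow sequence.*

*(b) Take $q=\lceil\log\min(m,b/\log m)\rceil$ and $\varepsilon=1/\log q$, so that the only inputs are $m,k,n,\delta$. This single procedure attains $1/\bar T$ for every $P$ that also satisfies, for some $p>2$ and $c_0,\kappa>0$,*

$$\mathbb E_P\,\Delta^{-p}<\infty,\qquad P\{\lambda:\|\lambda-\nu\|<u\}\ge c_0u^\kappa\quad(\nu\in S,\ 0<u<1).\tag{6}$$

The second condition in (6) says that the population is finite-dimensional in a weak sense. It holds for every finite $S$. For the exponential families of Remark 1, both conditions hold if, for example, the density of the mean vector is proportional to $\Delta^2$. The algorithm is not told which case applies.

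In parallel simulation, the number of synchronizations matters. A procedure has $s$ *stages* if it samples in $s$ blocks and fixes all sample sizes of a block before that block begins.

**THEOREM 4.** *Let Assumption 1 hold, and suppose that $\Delta>0$ on $S$.*

*(a) Theorem 3 remains true if Step 3 is replaced by one round for all open contexts, with the largest $s$ that the reserve $\varepsilon n$ allows. Thus three stages attain $1/\bar T$.*

*(b) Suppose also that $\delta=0$, Assumption 3 holds, and $T$ is not $P$-almost surely constant. Then no two-stage procedure attains $1/\bar T$.*

## 7 Comparison with the Static Rule

In these examples $\delta=0$ and Assumption 2 holds. By Theorems 1 and 3, the optimal rate is exactly $1/\bar T$. In the first four examples, the means range over a full compact box.

### 7.1 Normal Outputs with Fixed Variances

Let each design have the same variance under all contexts. The divergence is symmetric, so (3) and (4) coincide. The rule in Theorem 3 of Du et al. (2022) is then optimal among all sequential procedures, and its rate is attainable for every $k$.

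This contrasts with the case of one context. There, for $k\ge3$ and unit variances, every procedure falls short by a factor of at least $1+(\log k)/8$ on some instance (Goldberger 2026).

### 7.2 Normal Outputs with Unknown Variances

Now let the variances also range over a compact box, and let $P$ have a density. Then $T>T^{\rm st}$ almost surely.

To see this, take $h\in\mathcal H(\nu)$. The left side of (3) equals $D_h(\nu,\lambda)$ for a profile $\lambda\in S_a$ that merges two means and keeps the variances. Some design contributes a positive term to this sum. Slightly increasing its variance in $\lambda$ strictly decreases that term, while $D_h$ must remain at least one. Hence $h$ satisfies every constraint in (3) strictly.

No procedure attains the static rate on such a population.

### 7.3 Exponential Outputs

Let $k=2$ and $h=(w,1-w)$. Here $d(y,z)=y/z-1-\log(y/z)$. The left side of (4) is

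$$\varphi(w)=\log\big(wy_1+(1-w)y_2\big)-w\log y_1-(1-w)\log y_2,$$

and that of (3) is $\varphi(1-w)$. Thus $T=T^{\rm st}$, and the static rate is optimal.

However, $\varphi$ is strictly concave and $\varphi'(1/2)\ne0$ when $y_1\ne y_2$. By Theorem 2, a procedure attains the static rate only if it *exchanges the two shares* prescribed by the static rule.

### 7.4 Bernoulli Outputs

Let $k=2$, with means in $[u,1-u]$. Taking $z=1/2$ in (4) gives $T\ge1/\log2$, so the optimal rate is at most $\log2$. At the means $(u,1-u)$, equal allocation in (3) gives

$$1/T^{\rm st}\ge-\tfrac12\log\big(4u(1-u)\big).$$

Mix a point mass at this profile with a sufficiently small multiple of a fully supported population satisfying Assumption 2. As $u\downarrow0$, the optimal rate becomes an arbitrarily small fraction of the static rate.

### 7.5 A Population with Structure

Let $P$ be uniform on the $k$ profiles in which one design is $N(0,1)$ and the others are $N(\mu,1)$, where $\mu>0$. The constraints in (2) are $(h_a+h_i)\mu^2/2\ge1$. Hence

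$$T=\frac2{\mu^2},\qquad T^{\rm st}=\frac{2(1+\sqrt{k-1})^2}{\mu^2}.$$

The algorithm exceeds the static rate by the factor $(1+\sqrt{k-1})^2$ without being told of this structure. It learns from the other contexts what a best design looks like, and then needs to confirm only the proposed design.

## 8 Conclusions and Discussion

With many contexts, fixed-budget CR&S has an exact optimal rate and a necessary allocation rule. One distribution-free procedure attains that rate over a broad class of populations. The rate and the rule both come from the fixed-confidence problem, with the support of the population as the set of alternatives.

The results are asymptotic. The constants in the algorithm were chosen for the proofs, and we make no claim about its running time or its performance at moderate budgets. Lemma 3 does give an explicit bound for finite $m$ and $n$ and a deterministic instance.

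When $\delta=0$, Assumption 2 excludes populations with positive density at ties. Some such condition is unavoidable. In Section 7.1, $T$ is comparable to $\Delta^{-2}$, so Theorem 1 shows that no positive rate is attainable when the assumption fails. The correct normalization in that case is not treated here.

## A Proof of Theorem 1

In Appendices A, B and D, let $J$ be a uniformly chosen context, independent of everything else. Write $\nu=\theta_J$ and $N=N_J$, and let $\hat a$ be the selection under $J$. Probabilities $\mathbb P$ include the randomness of $\theta$ and $J$. Thus $\nu\sim P$ and $\mathbb E|N|\le b$.

**LEMMA 1.** *Let Assumptions 1 and 3 hold, and let a procedure attain a rate $r\in(0,\infty)$. For all $r'\in(0,r)$ and $M<\infty$,*

$$\mathbb P\{|N|\le Mb,\ \text{ and }D_{N/b}(\nu,\lambda)<r'\text{ for some }\lambda\in S_{\hat a}\}\to0 .$$

*Proof.* Put $\gamma=(r-r')/4$ and fix $a$. The divergences are uniformly continuous on $S\times S$. We can therefore cover $S_a$ by finitely many relatively open balls, centered in $S_a$, on each of which $\lambda\mapsto\mathrm{KL}(\nu_i\|\lambda_i)$ varies by at most $\gamma/M$, uniformly in $\nu$ and $i$.

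Let $O$ be the intersection of one such ball with $\{g_a<0\}$. By Assumption 3, $O$ is a nonempty relatively open subset of $S$, so $P(O)>0$. It suffices to show, for each pair $(a,O)$, that the event

$$E=\Big\{\hat a=a,\ |N|\le Mb,\ \sup_{\lambda\in O}D_{N/b}(\nu,\lambda)\le r'+\gamma\Big\}$$

has vanishing probability.

Draw $\lambda$ independently from $P(\cdot\mid O)$. Let $\theta'$ be $\theta$ with its $J$th profile replaced by $\lambda$. The law of $\theta'$ has density at most $1/P(O)$ with respect to $P^m$. Therefore

$$\mathbb P\{\mathrm{PFS_M}(\theta')\le e^{-(r'+3\gamma)b}\}\to1.\tag{7}$$

Let $Y_{i1},Y_{i2},\dots$ be the output stream of design $i$ under context $J$. The log-likelihood ratio of the whole history under $\theta$ against $\theta'$ is

$$\Lambda=\sum_i\sum_{l\le N_i}\log\frac{d\nu_i}{d\lambda_i}(Y_{il}).$$

Given $(\nu,\lambda)$, the terms of the $i$th stream are i.i.d. and integrable, with mean $\mathrm{KL}(\nu_i\|\lambda_i)$. By the strong law, the largest absolute value of their centered partial sums up to $Mb$ is $o(b)$. The joint law of $\nu$, $\lambda$ and these streams does not depend on $(m,n)$. Hence

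$$\mathbb P\big(E\cap\{\Lambda>(r'+2\gamma)b\}\big)\to0.\tag{8}$$

Design $a$ is incorrect for context $J$ under $\theta'$. Given $(\theta,J,\lambda)$, a change of measure therefore gives

$$\mathbb P_\theta\{\hat a=a,\ \Lambda\le(r'+2\gamma)b\}\le e^{(r'+2\gamma)b}\,\mathrm{PFS_M}(\theta').\tag{9}$$

On the event in (7), the right side is at most $e^{-\gamma b}$. Together with (8), this gives $\mathbb P(E)\to0$. ∎

Outside the event of Lemma 1, either $|N|>Mb$ or the pair $(\hat a,N/(r'b))$ is feasible in (2). Thus

$$\mathbb P\{|N|/b\ge\min(M,\,r'T(\nu))\}\to1.\tag{10}$$

Since $\mathbb E|N|\le b$, we obtain $\mathbb E_P\min(M,r'T)\le1$. Letting $M\to\infty$ and $r'\uparrow r$ gives $r\bar T\le1$. ∎

## B Proof of Theorem 2

Put $X=\bar T|N|/b$. By (10) with $r=1/\bar T$, we have $(T(\nu)-X)^+\to0$ in probability. This variable is bounded by $T(\nu)$, which has a fixed integrable law, so it also converges in mean. Since $\mathbb EX\le\bar T$,

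$$\mathbb E|X-T(\nu)|=\mathbb EX-\bar T+2\,\mathbb E(T(\nu)-X)^+\to0.\tag{11}$$

For $\gamma>0$, let

$$\mathcal H_\gamma(\nu)=\Big\{h\ge0:\ |h|\le T(\nu)+\gamma,\ \ \max_a\inf_{\lambda\in S_a}D_h(\nu,\lambda)\ge1-\gamma\Big\}.$$

Lemma 1, (11) and the bound $\mathbb P(|N|>Mb)\le1/M$ show that $\bar TN/b\in\mathcal H_\gamma(\nu)$ with probability tending to one.

When $T(\nu)<\infty$, the sets $\mathcal H_\gamma(\nu)$ are nonempty and compact, and they decrease to $\mathcal H(\nu)$ as $\gamma\downarrow0$. The largest distance from a point of $\mathcal H_\gamma(\nu)$ to $\mathcal H(\nu)$ therefore tends to zero for $P$-almost every $\nu$. The theorem follows. ∎

## C Proof of Theorem 3

We use four standard facts.

**(F1)** Kullback–Leibler divergence is jointly lower semicontinuous under weak convergence (Dupuis and Ellis 1997, Lemma 1.4.3).

**(F2)** The empirical distribution of $N$ independent draws from a distribution $\pi$ on $c$ points has at most $(N+1)^c$ possible values. Each value $\xi$ has probability at most $e^{-N\,\mathrm{KL}(\xi\|\pi)}$ (Dembo and Zeitouni 1998, Section 2.1.1).

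**(F3)** That empirical distribution is at $L^1$ distance at least $\eta$ from $\pi$ with probability at most $2^ce^{-N\eta^2/2}$. This is Hoeffding's inequality applied to the $2^c$ functions with values $\pm1$.

**(F4)** If all coordinates of two profiles $\xi,\lambda$ have second moments at most $W^2$, then

$$(g_a(\xi)-g_a(\lambda))^2\le16W^2\max_i\mathrm{KL}(\xi_i\|\lambda_i).$$

Indeed, the Cauchy–Schwarz inequality gives

$$(y_i(\xi)-y_i(\lambda))^2\le\int x^2\big(\sqrt{d\xi_i}+\sqrt{d\lambda_i}\big)^2\int\big(\sqrt{d\xi_i}-\sqrt{d\lambda_i}\big)^2\le4W^2\,\mathrm{KL}(\xi_i\|\lambda_i),$$

and $g_a$ changes by at most twice the largest change in a mean.

By (F4), $T\le16kV^2/\Delta^2$ on $S$. Hence $\bar T<\infty$.

Let $\nu^\circ$ be the profile of the rounded outputs of $\nu$. Define

$$S^q=\bigcup_{\lambda\in S}B(\lambda^\circ,3\eta),\qquad T_q(\nu)=t\big(B(\nu^\circ,3\eta),\,S^q\big).$$

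Because the balls are open, $T_q$ is a lower semicontinuous function of $\nu^\circ$, and hence measurable. Lemma 2 compares $T_q$ with $T$. Lemma 3 then bounds the error of the algorithm on a given instance.

**LEMMA 2.** *There are $q_0$ and $C\ge16$, depending only on $k,V,\delta$, such that for all $\nu\in S$ and $q\ge q_0$:*

*(a) $|g_a(\xi)-g_a(\nu)|\le q^{-1/2}$ for all $a$ and all $\xi\in B(\nu^\circ,3\eta)$;*

*(b) $\min(T_q(\nu),q)\le C/\Delta(\nu)^2$.*

*Moreover, (c) $\limsup_{q\to\infty}T_q(\nu)\le T(\nu)$.*

*Proof.* Rounding moves $x$ by at most $(1+x^2)/q$, and increases $|x|$ by at most one. An $L^1$ perturbation of size $3\eta$ on the grid changes a mean by at most $3/q^2$ and a second moment by at most $3/q$. So the means of $\xi$ and $\nu$ differ by at most $(V^2+4)/q$, which gives (a). Also, every profile in $S^q$ has second moments at most $W^2=(V+1)^2+3$.

For (b), write $\Delta=\Delta(\nu)$ and put $C=64kW^2$. If $\Delta<4q^{-1/2}$, then $q\le16/\Delta^2$.

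Otherwise, let $a$ be the best design of $\nu$. By (a), every pair $(\xi,\lambda)$ constrained in the definition of $T_q(\nu)$ satisfies

$$g_a(\xi)-g_a(\lambda)\ge\Delta-2q^{-1/2}\ge\Delta/2 .$$

By (F4), the vector with all coordinates $64W^2/\Delta^2$ satisfies (5). These coordinates are at least $1/q$ for large $q$, because $\Delta\le\delta+2V$. This proves (b).

For (c), let $(a,h)$ be feasible in (2). For $\gamma>0$, put $h_i'=(1+\gamma)h_i+\gamma$. Then $D_{h'}(\nu,\cdot)\ge1+\gamma$ on $S_a$. We claim that $(a,h')$ is feasible for $T_q(\nu)$ for all large $q$.

If not, then along a subsequence there are $\mu^q\in S$, $\lambda^q\in B((\mu^q)^\circ,3\eta)$ and $\xi^q\in B(\nu^\circ,3\eta)$ with

$$g_a(\lambda^q)\le q^{-1/2},\qquad D_{h'}(\xi^q,\lambda^q)<1 .$$

By compactness, we may assume that $\mu^q\to\lambda\in S$. Part (a) gives $g_a(\mu^q)\le2q^{-1/2}$, so $\lambda\in S_a$.

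The expected rounding error tends to zero uniformly on $S$, and $\eta\to0$. Hence $\xi^q\to\nu$ and $\lambda^q\to\lambda$ weakly. By (F1), $D_{h'}(\nu,\lambda)\le1$, a contradiction.

Thus $\limsup_qT_q(\nu)\le|h'|$. Let $\gamma\downarrow0$ and minimize over $(a,h)$. ∎

Write $\Delta_j=\Delta(\theta_j)$, and put

$$c=2q^2+1,\qquad n_0=\min\Big(\frac{\varepsilon b}k,\frac b{2q^2}\Big)-1,\qquad \beta=k\,2^ce^{-n_0\eta^2/2}.$$

**LEMMA 3.** *Suppose that $q\ge q_0$, $kV^2\varepsilon^2\le1/16$, $\varepsilon(\delta+2V)\le1$, $n_0\ge1$ and $m\beta\le1$. Let $\theta\in S^m$ and $\tau>0$ satisfy the following conditions.*

*(i) For each $j$, at least $3\sqrt m$ indices $j'$ have $\|\theta_{j'}^\circ-\theta_j^\circ\|<\eta$.*

*(ii) $\sum_j\min(T_q(\theta_j),q)+q\sqrt m\le\tau m$.*

*(iii) $\sum_j\Delta_j^{-2}\,\mathbf 1\{\Delta_j^2\le C/q\}+q\sqrt m\le\varepsilon^4m/(200k)$.*

*Then*

$$\mathrm{PFS_A}(\theta)\le2(m\beta)^{\sqrt m}+m(q^2b+1)^{kc}\,e^{\,q-(1-2\varepsilon)b/\tau}+n\,2^{-b/\varepsilon}.\tag{12}$$

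*Proof.* **Few estimates are inaccurate.** Each $\min(t_j,q)$ lies in $[1/q,q]$, so $b/(2q)\le\ell\le qb$. Every sample size in Steps 1 and 2 therefore lies between $n_0$ and $q^2b$.

Call $\hat\theta_j$ or $\tilde\theta_j$ *accurate* if it lies in $B(\theta_j^\circ,\eta)$. By (F3), the pilots are independently inaccurate with probability at most $\beta$ each. Let $F_1$ be the event that at most $\sqrt m$ pilots are inaccurate. A union bound over sets of $\lfloor\sqrt m\rfloor+1$ contexts gives $\mathbb P_\theta(F_1^c)\le(m\beta)^{\sqrt m}$.

Let $F_2$ be the corresponding event for the estimates of Step 2. Conditioning on Step 1 gives the same bound for $F_2^c$. These two bounds form the first term of (12).

**The library is reliable.** Suppose that $F_1$ holds. Every member of $\mathcal L$ lies in $U_j$ for some accurate pilot, so $\mathcal L\subseteq S^q$. By (i), every $\theta_j^\circ$ lies within distance $2\eta$ of at least $2\sqrt m$ accurate pilots. Hence

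$$\theta_j^\circ\in\mathcal L\quad\text{for every }j,\text{ whether or not its own pilot is accurate.}\tag{13}$$

If the pilot of $j$ is accurate, then $U_j\subseteq B(\theta_j^\circ,3\eta)$, and so $t_j\le T_q(\theta_j)$. Condition (ii) now gives

$$\ell\ge(1-2\varepsilon)b/\tau.\tag{14}$$

**False confirmations are rare.** Condition on an outcome of Step 1 in $F_1$. Let $j$ be a context with $t_j\le q$ and an incorrect proposal $a_j$. By Lemma 2(a), $g_{a_j}(\theta_j^\circ)\le q^{-1/2}$. By (5) and (13), $D_{h_j}(\xi,\theta_j^\circ)\ge1$ for every $\xi\in U_j$.

Since $h_{ij}\ge1/q$, we have $\lfloor\ell h_{ij}\rfloor\ge(\ell-q)h_{ij}$. Applying (F2) to the $k$ independent samples shows that $\tilde\theta_j\in U_j$ with conditional probability at most $(q^2b+1)^{kc}e^{q-\ell}$. Summing over $j$ and using (14) gives the second term of (12).

**The recheck is correct and affordable.** In round $s$, call a batch accurate if all its means are within $\rho_s$ of the true means. By Chebyshev's inequality, a batch is inaccurate with probability at most $kV^2\varepsilon^2\le1/16$.

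Call a round *faulty* if at least half of its batches are inaccurate. Given the past, this has probability at most $2^K16^{-K/2}=2^{-K}$. At most $n$ rounds are run, so the third term of (12) bounds the probability of any faulty round.

Suppose that no round is faulty. A design with more than $K/2$ votes has a vote from an accurate batch, so it is correct. If $4\rho_s\le\Delta_j$, every accurate batch votes for the best design, and the context is finished.

Since $\varepsilon\Delta_j\le1$, context $j$ therefore needs only rounds with $2^s\le8/(\varepsilon\Delta_j)$. Using $K\le2b/\varepsilon$, these rounds cost at most

$$kK\cdot\frac43\cdot\frac{64}{\varepsilon^2\Delta_j^2}\le\frac{200\,kb}{\varepsilon^3\Delta_j^2}.\tag{15}$$

Now suppose that $F_1\cap F_2$ holds, and consider a context with $\Delta_j^2>C/q$. If its pilot is accurate, then $t_j\le T_q(\theta_j)<q$ by Lemma 2(b). If its second estimate is also accurate, then $\tilde\theta_j\in U_j$, and it is not open.

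So at most $2\sqrt m$ open contexts have $\Delta_j^2>C/q$, and their values of $\Delta_j^{-2}$ sum to at most $q\sqrt m$. By (iii) and (15), all open contexts are finished within $\varepsilon mb=\varepsilon n$ replications. This proves (12). ∎

It remains to verify the conditions of Lemma 3 and evaluate (12). Fix $\tau>\bar T$.

**Condition (ii).** Put $f_{q_1}=\sup_{q\ge q_1}\min(T_q,q)$. By Lemma 2, Assumption 2 and dominated convergence, $\mathbb E_Pf_{q_1}<\tau$ for some $q_1$. In both parts of the theorem, $q=o(\sqrt m)$. The law of large numbers then gives (ii) with probability tending to one, provided that $q\ge q_1$.

**Condition (iii).** Put $\psi_q=\mathbb E_P[\Delta^{-2}\mathbf 1\{\Delta^2\le C/q\}]$. By Assumption 2, $\psi_q\to0$. In part (a), take $q$ so large that $\psi_q<\varepsilon^4/(200k)$, and apply the law of large numbers. In part (b),

$$\psi_q\le(C/q)^{(p-2)/2}\,\mathbb E_P\Delta^{-p}=o(\varepsilon^4),\qquad q/\sqrt m=o(\varepsilon^4),$$

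so Markov's inequality suffices.

**Condition (i).** In part (a), partition the grid profiles into finitely many Borel sets of diameter less than $\eta$. Almost surely, no $\theta_j^\circ$ falls in a set of probability zero. With probability tending to one, each remaining set contains at least $3\sqrt m$ of the $\theta_j^\circ$.

In part (b), note that rounding does not increase $\|\cdot\|$. Given $\theta_j$, the number of other indices counted in (i) is binomial, with mean at least $(m-1)c_0q^{-3\kappa}$. This mean eventually exceeds $6\sqrt m$. By the Chernoff bound, (i) fails with probability at most $me^{-\sqrt m/2}$.

**Evaluation of (12).** In both parts, every fixed power of $q$ is $o(\min(m,b/\log m))$. We may assume that $q^2\ge k/\varepsilon$. Then eventually $n_0\ge b/(4q^2)$ and $m\beta\le\exp\{-b/(16q^8)\}$.

Since $\sqrt m/q^8\to\infty$, the first term of (12) is eventually smaller than $e^{-Mb}$ for every fixed $M$. The factors $m(q^2b+1)^{kc}e^q$ and $n$ are $e^{o(b)}$. Thus, with $P^m$-probability tending to one,

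$$-\frac1b\log\mathrm{PFS_A}(\theta)\ge\min\Big(\frac{1-2\varepsilon}\tau,\ \frac{\log2}\varepsilon\Big)-o(1).\tag{16}$$

For part (a), choose $\tau>\bar T$ with $r\tau<1$, then $\varepsilon$ small, and then $q$ large. To attain $1/\bar T$, choose such parameters for a sequence $r_l\uparrow1/\bar T$, and let $l$ grow sufficiently slowly along (1).

In part (b), $\varepsilon\to0$ and (16) holds for every $\tau>\bar T$. ∎

## D Proof of Theorem 4

**Part (a).** By compactness, $\Delta\ge\Delta_0>0$ on $S$, so Assumption 2 holds. Take $q>C/\Delta_0^2$. The proof of Lemma 3 shows that, on $F_1\cap F_2$, at most $2\sqrt m$ contexts are open. If any are open, the largest affordable round satisfies

$$4^{s+1}>\frac{\varepsilon n}{2\sqrt m\,kK}\ge\frac{\varepsilon^2\sqrt m}{4k}.$$

Hence $\rho_s\le4\sqrt k\,\varepsilon^{-2}m^{-1/4}\to0$. Eventually $4\rho_s\le\Delta_0$, and then a round that is not faulty produces a correct selection. So (12) and the rest of Appendix C apply unchanged.

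**Part (b).** Since $T$ is not constant, $0<\bar T<\infty$. Suppose that a two-stage procedure attains $r=1/\bar T$. Write $N=b(u+v)$, where $bu$ and $bv$ are the sample sizes of context $J$ in the two stages. Let $a(\nu)$ be the unique best design of $\nu$.

Let $G$ bound all divergences $\mathrm{KL}(\nu_i\|\lambda_i)$ on $S\times S$. Fix $M$, and choose $\zeta\in(0,1)$ with $\zeta GM\le r/4$. We claim that, for every $r'\in(0,r)$,

$$\mathbb P\{|N|\le Mb,\ \text{ and }D_{u+(1-\zeta)v}(\nu,\lambda)<r'\text{ for some }\lambda\in S_{a(\nu)}\}\to0.\tag{17}$$

Take $\gamma$, $a$, $O$, $\lambda$ and $\theta'$ as in the proof of Lemma 1. It suffices to show that

$$E=\Big\{a(\nu)=a,\ |N|\le Mb,\ \sup_{\lambda'\in O}D_{u+(1-\zeta)v}(\nu,\lambda')\le r'+\gamma\Big\}$$

has vanishing probability.

Let $\mathbb Q$ agree with $\mathbb P$, except that the second-stage outputs of context $J$ are drawn from $\xi_i=(1-\zeta)\nu_i+\zeta\lambda_i$. The event $E$ does not depend on those outputs, so $\mathbb Q(E)=\mathbb P(E)$. By convexity,

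$$\mathrm{KL}(\xi_i\|\nu_i)\le\zeta G,\qquad \mathrm{KL}(\xi_i\|\lambda_i)\le(1-\zeta)\,\mathrm{KL}(\nu_i\|\lambda_i).$$

Apply the strong law to the streams of each stage, as in (8). On $E$, outside a set of vanishing $\mathbb Q$-probability, two bounds hold:

- The log-likelihood ratio of the history under $\mathbb Q$ against the instance $\theta$ is at most $rb/2$.
- Its log-likelihood ratio against the instance $\theta'$ is at most $(r'+2\gamma)b$.

On $E$, the selection $\hat a\ne a$ is an error under $\theta$. Also, $\mathrm{PFS_M}(\theta)\le e^{-3rb/4}$ with probability tending to one. The first bound and a change of measure as in (9) give $\mathbb Q(E\cap\{\hat a\ne a\})\to0$.

The selection $\hat a=a$ is an error under $\theta'$. The second bound and (7) give $\mathbb Q(E\cap\{\hat a=a\})\to0$. This proves (17).

By (17) and (2), with probability tending to one, either $|N|>Mb$ or

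$$|u|+(1-\zeta)|v|\ge r'T(\nu).$$

By (11), $|u|+|v|-rT(\nu)\to0$ in probability. Since $\zeta$ does not depend on $r'$, letting $r'\uparrow r$ shows that $|v|\,\mathbf 1\{|N|\le Mb\}\to0$ in probability. As $\mathbb P(|N|>Mb)\le1/M$ and $M$ is arbitrary, $|v|\to0$ in probability.

It follows that $|u|-rT(\nu)\to0$ in probability. But $u$ is fixed before any output is observed, so it is independent of $\nu$. The same limit therefore holds with an independent copy $\nu'$ in place of $\nu$. Hence $T(\nu)=T(\nu')$ almost surely, contrary to the hypothesis. ∎
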